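\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{mylemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gsub}{G^{(n_0)}}

\begin{document}

\title{Optimal parameter estimation in binomial random intersection graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A binomial random intersection graph has $m$ attributes, each held by each node with probability $p$, and its clustering is governed by the attribute intensity $\mu=mp$. Karjalainen and Leskel\"a showed that in the balanced sparse regime, $\mu$ can be estimated consistently from the subgraph induced by $n_0\gg n^{2/3}$ of the $n$ nodes. This paper studies how well $\mu$ can be estimated by any method. Assuming only that $p\ll1$ and $mp^2=O(1)$, we prove that consistent estimation is possible if and only if $n_0^3\gg m+(mp^3)^{-1}$. For all polynomially small link densities we find the optimal rate of convergence, and attain it with a signed count of cliques whose size is chosen from the data. In the balanced sparse regime we also give an asymptotically normal estimator with the smallest possible asymptotic variance.
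\end{abstract}

\keywords{statistical network model, moment estimator, signed clique count, minimax rate, asymptotic efficiency, overlapping communities}

\section{Introduction}

Many networks arise from shared affiliations. In an intersection graph every node holds some attributes, and two nodes are adjacent when they have an attribute in common. The graph is therefore a union of overlapping cliques, one for each attribute. An observer sees the union but not the cliques that produced it.

In the binomial model $G(n,m,p)$ of \cite{KSS}, each of $n$ nodes holds each of $m$ attributes independently with probability $p$. When $m$ and $1/p$ are both proportional to $n$, the mean degree is bounded and the clustering coefficient is close to $1/(1+\mu)$, where $\mu=mp$ \cite{Bloznelis,DK}. For this balanced sparse regime, Karjalainen and Leskel\"a \cite{KL} constructed two estimators of $\mu$ from the counts of links, 2-stars and triangles among $n_0$ sampled nodes. They proved that both are consistent when $n_0\gg n^{2/3}$.

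In this paper we strengthen their theorem in three ways. First, we give a necessary and sufficient condition for consistent estimation which requires neither balance nor sparsity. It shows in particular that the condition $n_0\gg n^{2/3}$ cannot be relaxed. Second, we determine the optimal order of the estimation error whenever the link density is polynomially small in $n_0$. Once the degrees are large, this order is governed by cliques larger than triangles. Third, in the regime of \cite{KL} we identify the optimal constant and give an explicit estimator which attains it.

The consistency theorem of \cite{KL} was extended to thinned communities in \cite{KLL}, again for a balanced sparse regime and $n_0\gg n^{2/3}$. Normal approximations are known for the clustering coefficient and for subgraph counts in related sparse models \cite{BJ,BKL}, and for clique counts of $G(n,m,p)$ over a wide parameter range \cite{RS}. These results describe particular statistics and do not bound the accuracy of arbitrary estimators. The closest lower bound is due to Brennan, Bresler and Nagaraj \cite{BBN}, who also credit independent work of Bubeck, R\'acz and Richey. For link densities bounded away from one, they show that $G(n,m,p)$ is close in total variation to an Erd\H{o}s--R\'enyi graph when $m\gg n^3$, which rules out estimation for $m\gg n_0^3$. They also show that the two models can be told apart when $n^2\ll m\ll n^3$ and the density is of order $1$ or $1/n$. Recovery of the latent cliques is studied in \cite{GRS,NRS}, and for uniform hypergraphs in \cite{BGPY}. We are not aware of earlier optimal rates or efficiency bounds for $\mu$.

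Section~\ref{sec:Model} fixes the model and notation, and Section~\ref{sec:Results} states the theorems. Section~\ref{sec:Examples} evaluates them in some concrete regimes. Section~\ref{sec:Proofs} contains the proofs, and Section~\ref{sec:Conclusions} records what remains open.

\section{Model description}
\label{sec:Model}

\subsection{Random intersection graph and sampling}

We observe the subgraph $\Gsub$ of $G(n,m,p)$ induced by $n_0\le n$ nodes, chosen independently of the graph. Let $W_k$ be the set of sampled nodes holding attribute $k$. The sets $W_1,\dots,W_m$ are independent, and each contains each sampled node independently with probability $p$. A node pair $e$ is a link if $e\subset W_k$ for some $k$. We write $A_e$ for the indicator of this event, and $P_{m,p}$ for the law of $\Gsub$. The link probability is
\[
 \rho=1-(1-p^2)^m .
\]
Both $m$ and $p$ are unknown. We use the abbreviations
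\[
 \mu=mp,\qquad q=mp^2,\qquad x=n_0p .
\]
Thus $\mu$ is the mean number of attributes of a node, and $x$ is the mean size of $W_k$.

\subsection{Parameter regimes}

All parameters depend on a suppressed scale parameter, along which limits are taken.\footnote{We write $f\ll g$ if $f/g\to0$, $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$.} Our standing assumption is
\begin{equation}
 \label{eq:Standing}
 n_0\gg1,\qquad p\ll1,\qquad q=O(1).
\end{equation}
Then $\rho\asymp q$, and $\rho$ is bounded away from one. Following \cite{KL}, we call a regime \emph{sparse} if $q\sim\lambda/n$ for a constant $\lambda>0$, and \emph{balanced sparse} if in addition $\mu$ has a limit in $(0,\infty)$.

\subsection{Estimation error}

An estimator $\tilde\mu$ is a positive function of $\Gsub$, which may also depend on $n$ and $n_0$. Its error is $|\log(\tilde\mu/\mu)|$, and it is \emph{consistent} if the error tends to zero in probability.

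Lower bounds will be local. We say that \emph{an error of order $\zeta$ is unavoidable} if there are a constant $c>0$ and a second parameter sequence $(m',p')$, with
\[
 m\le m'\le2m,\qquad p/2\le p'\le p,\qquad m'p'^2\le mp^2,
\]
such that at all large scales every estimator satisfies
\begin{equation}
 \label{eq:Unavoidable}
 \max\left\{P_{m,p}\Big(\Big|\log\frac{\tilde\mu}{mp}\Big|\ge c\zeta\Big),\
 P_{m',p'}\Big(\Big|\log\frac{\tilde\mu}{m'p'}\Big|\ge c\zeta\Big)\right\}\ge\frac14 .
\end{equation}

\section{Main results}
\label{sec:Results}

\subsection{Signed clique estimators}

For $r\ge2$ and $a<1$, define the signed density of $r$-cliques by
\[
 T_r(a)=\binom{n_0}{r}^{-1}\sum_{|K|=r}\ \prod_{e\in\binom K2}\frac{A_e-a}{1-a},
\]
where $K$ ranges over sets of sampled nodes. Signed triangles were introduced as a test statistic in \cite{BDER} and applied to intersection graphs in \cite{BBN}. For a set $F$ of node pairs, let $\pi_F(p)$ be the probability that $W_1$ contains no member of $F$. This is a polynomial in $p$, and expanding the product shows that $\E T_r(\rho)$ equals
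\[
 \psi_r(m,p)=\sum_{F\subset E(K_r)}(-1)^{|F|}\left(\frac{\pi_F(p)}{(1-p^2)^{|F|}}\right)^{m}.
\]

Let $\hat\rho=\binom{n_0}{2}^{-1}\sum_eA_e$. For $r\ge3$, let $(\hat m_r,\hat p_r)\in(0,\infty)\times(0,1)$ be the solution of
\begin{equation}
 \label{eq:Moments}
 1-(1-\hat p_r^2)^{\hat m_r}=\hat\rho,\qquad \psi_r(\hat m_r,\hat p_r)=T_r(\hat\rho)
\end{equation}
with the smallest second coordinate, and put $\hat\mu_r=\hat m_r\hat p_r$. Here and below, an estimator takes an arbitrary fixed value when its definition does not apply. The accuracy of these estimators is described by
\begin{equation}
 \label{eq:Info}
 I_r=I_r(m,p)=\frac{n_0^r\,(mp^r)^2}{(1+x)^{r-1}\kappa_r},
 \qquad\text{where}\quad \kappa_r=mp^r+q^{\binom r2}.
\end{equation}

\begin{theorem}
\label{the:Clique}
Assume \eqref{eq:Standing} and fix $r\ge3$. If $I_r\gg1$, then each of $\hat m_r/m$, $\hat p_r/p$ and $\hat\mu_r/\mu$ equals $1+O_p(I_r^{-1/2})$.
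\end{theorem}

\subsection{Threshold for consistent estimation}

The next result shows that links and signed triangles yield a consistent estimator whenever one exists.

\begin{theorem}
\label{the:Threshold}
Assume \eqref{eq:Standing}.
\begin{enumerate}[(i)]
\item If $n_0^3\gg m+(mp^3)^{-1}$, then $\hat\mu_3$ is consistent.
\item If $n_0^3=O(m+(mp^3)^{-1})$, then an error of order $1$ is unavoidable.
\item In a balanced sparse regime with $n_0=O(n^{2/3})$, the second sequence in (ii) can be chosen to be balanced sparse with the same $\lambda$.
\end{enumerate}
\end{theorem}

By (iii), the sample size condition of \cite{KL} is necessary even when the mean degree is known.

\subsection{Optimal rate of convergence}

To obtain the best rate we let the data choose the clique size. Given an integer $R\ge3$, let $\hat r$ maximise $I_r(\hat m_3,\hat p_3)$ over $3\le r\le R$.

\begin{theorem}
\label{the:Rate}
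Assume \eqref{eq:Standing}, and that $\min(q,x)\le n_0^{-\varepsilon}$ for a constant $\varepsilon>0$. Fix an integer $R\ge2+2/\varepsilon$, and let
\[
 I=\max_{3\le r\le R}I_r .
\]
Then an error of order $(1+I)^{-1/2}$ is unavoidable. If $I\gg1$, then
\[
 \hat\mu_{\hat r}/\mu=1+O_p(I^{-1/2}).
\]
\end{theorem}

The hypothesis holds in every sparse regime, and more generally whenever the mean degree of $\Gsub$ is polynomially smaller than $n_0$. It also holds for dense graphs with $m\ge n_0^{2+\varepsilon'}$, where $\varepsilon'>0$ is fixed.

\subsection{Efficient estimation of attribute intensity}

For a link $e$, let $d_e$ be two plus the number of common neighbours of its endpoints in $\Gsub$. In a sparse graph this is usually the size of the set $W_k$ which created $e$. Summing over links, define
\[
 \hat M_0=\sum_{e}\binom{d_e}{2}^{-1},\qquad
 \hat M_1=\sum_{e}d_e\binom{d_e}{2}^{-1}.
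\]
These approximate the number and the total size of the sets $W_k$ with at least two nodes. For a $\Bin(n_0,p)$ variable $X$, let
\[
 s(p)=\pr(X\ge2),\qquad \gamma(p)=\E(X\mid X\ge2).
\]
The function $\gamma$ is strictly increasing. We define $\hat p_*$ and $\hat\mu_*$ by
\begin{equation}
 \label{eq:Efficient}
 \gamma(\hat p_*)=\frac{\hat M_1}{\hat M_0},\qquad
 \hat\mu_*=\frac{\hat M_0\,\hat p_*}{s(\hat p_*)} .
\end{equation}
Let $\cN$ denote a standard normal variable, and put
\begin{equation}
 \label{eq:Sigma}
 \sigma^2=\frac1{mx}\left(1+\frac{1-(1+x)e^{-x}}{e^x+e^{-x}-2-x^2}\right).
\end{equation}

\begin{theorem}
\label{the:Efficient}
Assume that $n_0\gg1$, $x=O(1)$, $n_0q=O(1)$ and $mx^3\gg1$, as is the case in a balanced sparse regime with $n^{2/3}\ll n_0\le n$.
\begin{enumerate}[(i)]
\item $\sigma^{-1}\log(\hat\mu_*/\mu)\to\cN$ in distribution.
\item There are parameter sequences $(m_h,p_h)$, $h\in\mathbb R$, with $m_h\sim m$ and $p_h\sim p$, such that for every estimator $\tilde\mu$ and every bounded, continuous, nondecreasing function $L\ge0$,
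\[
 \sup_{\cT}\ \liminf\ \max_{h\in\cT}\ \E_{m_h,p_h}L\Big(\sigma^{-1}\Big|\log\frac{\tilde\mu}{m_hp_h}\Big|\Big)\ \ge\ \E L(|\cN|),
\]
where $\cT$ ranges over finite subsets of $\mathbb R$. Equality holds for $\tilde\mu=\hat\mu_*$.
\end{enumerate}
\end{theorem}

\subsection{Computational cost of the estimators}

Let $N_{K_2}$, $N_{S_2}$ and $N_{K_3}$ count the links, 2-stars and triangles of $\Gsub$, and let $d_{\max}$ be its maximum degree. Since
\[
 (1-a)^3\tbinom{n_0}{3}T_3(a)=N_{K_3}-aN_{S_2}+a^2(n_0-2)N_{K_2}-a^3\tbinom{n_0}{3},
\]
the statistics behind $\hat\mu_3$ and $\hat\mu_*$ can be found by listing triangles, in $O(n_0d_{\max}^2)$ operations. Those behind $\hat\mu_{\hat r}$ need $O(n_0^R)$ operations. Each of \eqref{eq:Moments} and \eqref{eq:Efficient} then reduces to an equation in one real variable.

\section{Examples}
\label{sec:Examples}

\paragraph{Sparse regimes.}
Here $mp^3\asymp n^{-3/2}m^{-1/2}$. Because $n_0\le n$, the condition of Theorem~\ref{the:Threshold}(i) becomes
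\[
 n_0\gg n^{1/2}m^{1/6}.
\]
Under this condition $q^3/(mp^3)=(n_0q)^3/(mx^3)\to0$. Hence $I\sim mx^3/(1+x)^2$, and the optimal error is of order $(mx^3)^{-1/2}+(mx)^{-1/2}$. In the balanced case this is $n/n_0^{3/2}$.

\paragraph{Comparison with the estimators of \cite{KL}.}
In a balanced sparse regime with $n^{2/3}\ll n_0\ll n$, we have $\sigma^2\sim1/t\sim6\mu n^2/(\lambda^2n_0^3)$, where $t=mx^3/6$. The subgraph densities in \cite[Table 1]{KL} give $\E N_{K_3}\sim t$, $\E N_{S_2}\sim3(1+\mu)t$ and
\[
 \Var N_{K_3}\sim t,\qquad \Cov(N_{K_3},N_{S_2})\sim3t,\qquad \Var N_{S_2}\sim(9+3\mu)t,
\]
while the relative variance of $N_{K_2}$ is $o(1/t)$. The linearisations of the estimators $\hat\mu_1$ and $\hat\mu_2$ of \cite{KL} therefore have relative variances asymptotic to $(1+\frac1{3\mu})\sigma^2$ and $(1+\frac\mu3)\sigma^2$. Both exceed the optimum.

\paragraph{Growing degrees.}
Let $n_0=n$, $p=1/n$ and $m\asymp n^\alpha$ with $1<\alpha<2$. The optimal error is of order $m^{-1/2}$, whereas $I_3\asymp n^{3-\alpha}\ll m$ for $\alpha>3/2$. We have $I_r\asymp m$ exactly when the degree exponent $\alpha-1$ is at most $(r-1)/(r+1)$. The same exponent is the threshold for partially recovering a random $r$-uniform hypergraph from its projection \cite{BGPY}.

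The maximum defining $I$ can also single out one clique size. For $n_0=n$, $m\asymp n^{1.8}$ and $p=n^{-1.1}$, we have $I_5\asymp n^{1.3}$ and $I_r=O(n^{1.2})$ for all other $r\ge3$. The optimal error is then of order $n^{-0.65}$.

\section{Proofs}
\label{sec:Proofs}

Statements below are meant at all sufficiently large scales. Implicit constants may depend on $r$, $R$ and the bounds in the hypotheses. Besides \eqref{eq:Info} we use
\[
 \bar I_r=\frac{mx^r}{(1+x)^{r-1}},\qquad r\ge2.
\]
This is decreasing in $r$, and $I_r=\bar I_r\,mp^r/\kappa_r\le\bar I_r$.

\subsection{Signed densities of subgraphs}

We start from an exact formula for signed moments. It is a finite cluster expansion of the classical Mayer type; expansions of this kind were applied to signed subgraphs of geometric graphs in \cite{BB}.

Regard a set $H$ of node pairs as a graph, with node set $V(H)$ of size $v(H)$. Put
\[
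 c_H(p)=\sum_{F\subset H}(-1)^{|H\setminus F|}\log\pi_F(p).
\]
For a nonrandom $a<1$, let $Z_e=(A_e-a)/(1-a)$, and define
\[
 \xi_H=\frac{a-\rho}{1-a}\quad\text{if }|H|=1,\qquad\quad
 \xi_H=e^{mc_H(p)}-1\quad\text{if }|H|\ge2 .
\]
A \emph{cover} of a set $F$ of pairs is a family $\cH$ of distinct nonempty connected subsets of $F$ whose union is $F$.

\begin{mylemma}
\label{the:Expansion}
For nonempty connected $H$, the function $c_H$ is analytic near $0$, and $c_H(p)=(-1)^{|H|}p^{v(H)}(1+O(p))$. For every finite set $F$ of pairs,
\begin{equation}
 \label{eq:Expansion}
 \E\prod_{e\in F}Z_e=(-1)^{|F|}\sum_{\cH}\prod_{H\in\cH}\xi_H ,
\end{equation}
where the sum is over the covers of $F$.
\end{mylemma}

\begin{proof}
Inclusion--exclusion gives $\pi_F(p)=1+\sum_{\emptyset\ne H\subset F}(-1)^{|H|}p^{v(H)}$. Expanding the logarithm for small $p$, we find
\[
 c_H(p)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\sum_{H_1\cup\dots\cup H_k=H}\ \prod_{j=1}^k(-1)^{|H_j|}p^{v(H_j)},
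\]
with all $H_j$ nonempty. If $H$ is connected and $k\ge2$, the sets $V(H_j)$ are not pairwise disjoint, so $\sum_jv(H_j)>v(H)$. This proves the first claim.

Suppose that $H$ is the union of nonempty node-disjoint parts $H'$ and $H''$. Then $\log\pi_F=\log\pi_{F\cap H'}+\log\pi_{F\cap H''}$ for $F\subset H$, and the alternating sum defining $c_H$ vanishes. By M\"obius inversion, $\log\pi_F$ is therefore the sum of $c_H$ over nonempty connected $H\subset F$. Since $1-Z_e=(1-A_e)/(1-a)$ and $e^{mc_{\{e\}}}=1-\rho$,
\[
 \E\prod_{e\in F}(1-Z_e)=\frac{\pi_F(p)^m}{(1-a)^{|F|}}
 =\prod_{\substack{\emptyset\ne H\subset F\\ H\text{ connected}}}(1+\xi_H).
\]
Expand both products, and group the terms on the right by the union of the chosen sets $H$. A second M\"obius inversion gives \eqref{eq:Expansion}.
\qed
\end{proof}

\begin{mylemma}
\label{the:Mean}
Let $r\ge3$ and $\ell=-m\log(1-p^2)$. There are $p_0>0$ and a smooth function $\phi_r$ on $\mathbb R\times(-p_0,p_0)$, with $\phi_r(\cdot,0)=1$, such that
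\[
 \psi_r(m,p)=\ell\,p^{r-2}\phi_r(\ell,p)\qquad\text{for all real $m>0$ and $0<p<p_0$.}
\]
\end{mylemma}

\begin{proof}
Take $a=\rho$ and $F=E(K_r)$. The algebra leading to \eqref{eq:Expansion} shows that its right side equals $\psi_r(m,p)$ for all real $m>0$. Covers containing a single pair as a member contribute zero. For connected $H$ with $|H|\ge2$ we have $v(H)\ge3$. Substituting $m=-\ell/\log(1-p^2)$ and using Lemma~\ref{the:Expansion}, we get
\[
 \xi_H=\ell\,p^{v(H)-2}g_H(\ell,p),\qquad g_H(\ell,0)=(-1)^{|H|},
\]
with $g_H$ smooth. The cover $\{E(K_r)\}$ gives the stated leading term. It remains to show that every other contributing cover satisfies $\sum_{H\in\cH}(v(H)-2)>r-2$.

Such a cover has at least two members, so this is clear if one member has $r$ nodes. That settles $r=3$. Assume now that all members have fewer than $r$ nodes. If $r=4$, at least three members are needed, because two triples contain at most five of the six pairs. If $r\ge5$, note that $\binom k2/(k-2)=\frac{k+1}2+\frac1{k-2}$ is strictly larger at $k=r$ than at any integer $3\le k<r$. The claim then follows from $\sum_{H\in\cH}\binom{v(H)}2\ge\binom r2$.
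\qed
\end{proof}

\subsection{Fluctuations of signed clique densities}

In this subsection we assume \eqref{eq:Standing} and $\bar I_2\gg1$. Put
\[
 \theta=p+1/n_0,\qquad \delta=(q\theta/n_0)^{1/2}=q\,\bar I_2^{-1/2}.
\]
Then $\theta\ll1$, $\delta\ll q$ and $\delta=O(\theta)$.

We bound the terms of \eqref{eq:Expansion} using \emph{lists}. A list $\cC$ consists of a bounded number of node sets of bounded size, each with at least two nodes. Repetitions are allowed, and some members of size two may be \emph{marked}. A marked member has weight $\delta$, and an unmarked member $C$ has weight $qp^{|C|-2}$. The weight $w(\cC)$ of the list is the product of the weights of its members. A list \emph{covers} a pair if some member contains the pair.

The restriction $\cC|_B$ is obtained by intersecting all members with $B$ and dropping those left with fewer than two nodes. Marks are kept. The \emph{loss factor} of a member is its weight divided by its weight after restriction, the latter being taken as $1$ if the member is dropped. Every loss factor is $O(1)$.

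\begin{mylemma}
\label{the:Lists}
\begin{enumerate}[(i)]
\item If $\cC$ consists of subsets of an $r$-set $K$ and covers all pairs of $K$, then $w(\cC)=O(\kappa_r)$. If in addition $\cC$ has a marked member, then $w(\cC)=O(\kappa_r\delta/q)$.
\item Let $B$ and $U$ be disjoint node sets such that no unmarked member of size two meets $U$. Suppose that for every $u\in U$ there are distinct $b,b'\in B$ such that $\cC$ covers $\{u,b\}$ and $\{u,b'\}$. Then $w(\cC)=O(\theta^{|U|}w(\cC|_B))$.
\end{enumerate}
\end{mylemma}

The first bound in (i) corresponds to the known fact that a given $r$-clique is present with probability of order $\kappa_r$ \cite{KSS,RS}.

\begin{proof}
(i) Marking a member multiplies the weight by $\delta/q\le1$, so it suffices to treat unmarked lists. If $q\ge1$, then $w(\cC)=O(1)$ and $\kappa_r\ge1$. Otherwise let $y=\max\{q,(mp^r)^{1/\binom r2}\}\le1$. The function $k\mapsto\log(qp^{k-2})-\binom k2\log y$ is convex, and it is nonpositive at $k=2$ and $k=r$. Hence a member of size $k$ has weight at most $y^{\binom k2}$. As all pairs are covered, $w(\cC)\le y^{\binom r2}\le\kappa_r$.

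(ii) Let $C$ be a member meeting $U$, and put $j=|C\setminus B|$. If $|C\cap B|\ge2$, its loss factor is $p^j\le\theta^j$. If $|C\cap B|=1$, then either $C$ is marked and its loss factor is $\delta$, or $j\ge2$ and its loss factor is $qp^{j-1}$. In both cases the loss factor is $O(\theta^{j/2})$.

Thus, up to constants, a member of the first kind supplies a factor $\theta$ for each of its nodes in $U$, and a member of the second kind supplies a factor $\theta^{1/2}$. By assumption, every $u\in U$ lies in a member of the first kind or in two members of the second kind. The product of all loss factors is therefore $O(\theta^{|U|})$.
\qed
\end{proof}

\begin{mylemma}
\label{the:MSE}
For fixed $r\ge2$, uniformly over nonrandom $a$ with $|a-\rho|\le\delta$,
\[
 \E\big(T_r(a)-\psi_r(m,p)\big)^2=O\big(\kappa_r\theta^{r-1}/n_0\big)=O\big((mp^r)^2/I_r\big).
\]
\end{mylemma}

\begin{proof}
With a cover $\cH$ associate the list $\cC$ of the sets $V(H)$, $H\in\cH$, marking those with $|H|=1$. By Lemma~\ref{the:Expansion}, $\prod_{H\in\cH}|\xi_H|=O(w(\cC))$. All sums over covers below have boundedly many terms. Write $Z_K=\prod_{e\in\binom K2}Z_e$.

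\emph{Bias.} In the expansion of $\E Z_K$, the covers without marked members do not depend on $a$ and contribute exactly $\psi_r(m,p)$. Any other cover has a marked member $B$. Lemma~\ref{the:Lists}(i) gives $w(\cC)=O(\kappa_r\delta/q)$, and Lemma~\ref{the:Lists}(ii) with $U=K\setminus B$ gives $w(\cC)=O(\theta^{r-2}\delta)$. Multiplying the two bounds, the squared bias is
\[
 O(\kappa_r\theta^{r-2}\delta^2/q)=O(\kappa_r\theta^{r-1}/n_0).
\]

\emph{Variance.} Let $K$ and $K'$ be $r$-sets with $v$ common nodes. If $v=0$, then $Z_K$ and $Z_{K'}$ are independent. We claim that for $v\ge1$,
\begin{equation}
 \label{eq:Cov}
 \Cov(Z_K,Z_{K'})\le O(\kappa_r\theta^{r-v}).
\end{equation}

Let first $v\ge2$. The two means are equal, so the covariance is at most $\E Z_KZ_{K'}$. For each pair $e\subset K\cap K'$ substitute $Z_e^2=a'+(1-a')Z_e$, where $a'=a/(1-a)=O(q)$. Multiply out and apply \eqref{eq:Expansion}, recording each factor $a'$ as an unmarked member $e$ of the list. Every resulting term is $O(w(\cC))$ for a list $\cC$ which covers all pairs of $K$ and of $K'$, and whose unmarked members of size two lie in $K\cap K'$. Lemma~\ref{the:Lists}(ii) with $B=K$ and $U=K'\setminus K$, followed by part (i), proves \eqref{eq:Cov}.

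Let next $v=1$, so that $\binom K2$ and $\binom{K'}2$ are disjoint. In the expansion of $\E Z_KZ_{K'}$, the covers with no member meeting both of these sets sum to $\E Z_K\,\E Z_{K'}$. Any other cover has a member $H_0$ with at least two nodes in $K$ and at least two in $K'$. Put $B=K\cup V(H_0)$ and $U=K'\setminus B$. Lemma~\ref{the:Lists}(ii) gives $w(\cC)=O(\theta^{|U|}w(\cC|_B))$. When we restrict further from $B$ to $K$, the member $V(H_0)$ has loss factor $p^{|B\setminus K|}$. Since $|U|+|B\setminus K|=r-1$, we obtain $w(\cC)=O(\theta^{r-1}w(\cC|_K))=O(\theta^{r-1}\kappa_r)$. This proves \eqref{eq:Cov}.

The fraction of pairs $(K,K')$ with $v$ common nodes is $O(n_0^{-v})$, and $n_0^{-v}\theta^{r-v}\le\theta^{r-1}/n_0$. Hence $\Var T_r(a)=O(\kappa_r\theta^{r-1}/n_0)$. The last equality in the lemma is \eqref{eq:Info} with $1+x=n_0\theta$.
\qed
\end{proof}

\subsection{Distances between nearby models}

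In this subsection we assume \eqref{eq:Standing}, fix $R\ge3$, and write
\[
 J_R=\sum_{r=3}^{R-1}I_r+\bar I_R .
\]
The lower bounds in Theorems~\ref{the:Threshold} and~\ref{the:Rate} come from the following result.

\begin{theorem}
\label{the:Lower}
An error of order $(1+J_R)^{-1/2}$ is unavoidable.
\end{theorem}

We prepare the proof with two bounds on the total variation distance. The first keeps $m$ fixed and the second keeps $q$ fixed.

\begin{mylemma}
\label{the:FixedM}
For $p'\le p$ we have $\dtv(P_{m,p},P_{m,p'})=O(\bar I_2^{1/2}\log(p/p'))$.
\end{mylemma}

\begin{proof}
Replacing $W_k$ by the empty set whenever $|W_k|\le1$ does not change the graph. Let $X=|W_1|$. The score of $W_1$ with respect to $\log p$ is $(X-x)/(1-p)$. The Fisher information of the modified set is thus
\[
 \frac1{(1-p)^2}\left(\E[(X-x)^2;X\ge2]+\frac{(\E[X-x;X\ge2])^2}{\pr(X\le1)}\right).
\]
It is at most the information $x/(1-p)$ of $W_1$. For $x\le1$ it is also $O(x^2)$, because $\pr(X\le1)\ge1/2$ and $(X-x)^2\le2X(X-1)$ on $\{X\ge2\}$. The $m$ modified sets together therefore have information $O(\bar I_2)$. By the Cauchy--Schwarz inequality, the probability of any graph event has derivative $O(\bar I_2^{1/2})$ with respect to $\log p$. As $\bar I_2$ increases with $p$, integration gives the claim.
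\qed
\end{proof}

The proof of the second bound begins with a Poissonisation, as in \cite{BBN}. We then represent the derivative of a probability as a correlation with a function of the latent variables. This representation is not unique, since adding a clique has the same effect as adding all its links, and we choose one with a small norm. A similar use of orthogonal expansions in latent variables appears in the work of Sohn and Wein \cite{SW} on low-degree estimation.

\begin{mylemma}
\label{the:FixedQ}
There is a constant $C$ such that for $x\le1/2$, integers $m'\ge m$ and $p'=p\sqrt{m/m'}$,
\[
 \dtv(P_{m,p},P_{m',p'})\le x^2+CJ_R^{1/2}\log(m'/m).
\]
\end{mylemma}

\begin{proof}
\emph{Poissonisation.} For $0\le t\le\frac12\log(m'/m)$, let $m_t=me^{2t}$ and $p_t=pe^{-t}$. For node sets $S$ with $|S|\ge2$, let $\Pi_S$ be independent Poisson variables with means
\[
 \omega_S=m_tp_t^{|S|}(1-p_t)^{n_0-|S|}.
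\]
Let $G_t$ be the union of the cliques on the sets $S$ with $\Pi_S\ge1$.

Under $P_{m,p}$, the number of sets $W_k$ with at least two nodes is $\Bin(m,s)$, where $s=s(p)\le x^2/2$. Replacing this number by a Poisson variable of the same mean produces $G_0$. The total variation distance between these binomial and Poisson laws is at most $s$ \cite{BH}. The same holds at the other end of the path. It thus suffices to show that
\begin{equation}
 \label{eq:Derivative}
 \frac{d}{dt}\E f(G_t)=O(J_R^{1/2}),
\end{equation}
uniformly in $t$ and in functions $f$ of the graph with $|f|\le1$.

\emph{Representation of the derivative.} Let $\Delta_Sf(G)$ be the change in $f(G)$ caused by adding all pairs of $S$ to $G$. For a set $F$ of pairs, let $D_F=\prod_{e\in F}\Delta_e$. The operators $\Delta_e$ commute, and $1+\Delta_S=\prod_{e\in\binom S2}(1+\Delta_e)$. Hence
\begin{equation}
 \label{eq:Operator}
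 \Delta_S=\sum_{\emptyset\ne F\subset\binom S2}D_F .
\end{equation}
For a Poisson variable $\Pi$ with mean $\omega$ and a bounded function $g$,
\[
 \frac{d}{d\omega}\E g(\Pi)=\E[g(\Pi+1)-g(\Pi)]=\E[g(\Pi)(\Pi/\omega-1)].
\]
Put $\chi_S=\Pi_S/\omega_S-1$, and let a dot denote $d/dt$. Omitting the argument $G_t$, we obtain by independence
\[
 \frac d{dt}\E f=\sum_S\dot\omega_S\,\E\Delta_Sf,\qquad
 \E\Delta_Sf=\E[f\chi_S],\qquad
 \E D_Ff=\E\Big[f\prod_{e\in F}\chi_e\Big].
\]
Fix $k\in\{3,\dots,R\}$, and apply \eqref{eq:Operator} to the sets with $|S|<k$. This gives $\frac d{dt}\E f=\E[f\Lambda]$, where
\[
 \Lambda=\sum_{|S|\ge k}\dot\omega_S\chi_S+\sum_{F:\,2\le v(F)<k}b_F\prod_{e\in F}\chi_e,
 \qquad b_F=\sum_{S\supset V(F),\,|S|<k}\dot\omega_S .
\]
The variables $\chi_S$ are independent and centred, with variances $1/\omega_S$. The terms of $\Lambda$ are therefore orthogonal, and
\begin{equation}
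 \label{eq:Norm}
 \Big(\frac d{dt}\E f\Big)^2\le\E\Lambda^2
 =\sum_{|S|\ge k}\frac{\dot\omega_S^2}{\omega_S}+\sum_{F:\,2\le v(F)<k}\frac{b_F^2}{\prod_{e\in F}\omega_e}.
\end{equation}

\emph{Bounding the norm.} We have
\[
 \dot\omega_S=\Big(2-|S|+\frac{(n_0-|S|)p_t}{1-p_t}\Big)\omega_S .
\]
Since $x\le1/2$, it follows that $|\dot\omega_S|\le|S|\,\omega_S$. Moreover $\omega_e\ge q(1-x)\ge q/2$ for every pair $e$. For a set $U$ of $v$ nodes, $2\le v\le R$,
\begin{equation}
 \label{eq:Supersets}
 \sum_{S\supset U}|S|^2\omega_S=m_tp_t^v\,\E\big(v+\Bin(n_0-v,p_t)\big)^2=O(mp^v).
\end{equation}
Summing \eqref{eq:Supersets} over the $k$-sets $U$ shows that the first sum in \eqref{eq:Norm} is $O(mx^k)$.

For $3\le v<k$ there are $O(n_0^v)$ sets $F$ with $v(F)=v$. Each has $b_F=O(mp^v)$ by \eqref{eq:Supersets}, and $|F|\le\binom v2$. As $q=O(1)$, their total contribution is $O(n_0^v(mp^v)^2q^{-\binom v2})$.

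For a single pair $e$, the sum $\sum_{S\supset e}\omega_S=m_tp_t^2=q$ does not depend on $t$. Hence
\[
 b_{\{e\}}=-\sum_{S\supset e,\,|S|\ge k}\dot\omega_S=O(n_0^{k-2}mp^k)=O(qx^{k-2}).
\]
Single pairs thus contribute $O(n_0^2qx^{2k-4})=O(mx^{2k-2})=O(mx^k)$. Altogether,
\begin{equation}
 \label{eq:NormBound}
 \E\Lambda^2=O\Big(mx^k+\sum_{v=3}^{k-1}n_0^v(mp^v)^2q^{-\binom v2}\Big).
\end{equation}

Finally, let $k$ be the least $v\in\{3,\dots,R-1\}$ with $mp^v\ge q^{\binom v2}$, and let $k=R$ if there is none. For $3\le v<k$ we have $\kappa_v\le2q^{\binom v2}$, so the term of index $v$ in \eqref{eq:NormBound} is $O(I_v)$. The term $mx^k$ is $O(I_k)$ if $k<R$, and $O(\bar I_R)$ if $k=R$. This proves \eqref{eq:Derivative}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Lower}]
Let $\zeta=(1+J_R)^{-1/2}$. It suffices to find admissible $(m',p')$ with
\begin{equation}
 \label{eq:TwoPoint}
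 \dtv(P_{m,p},P_{m',p'})\le\frac12,\qquad \Big|\log\frac{m'p'}{mp}\Big|\ge2c\zeta .
\end{equation}
Indeed, at least one of the two events in \eqref{eq:Unavoidable} then occurs for every graph, so the two probabilities sum to at least $1/2$.

Let $c_1=\min(1,1/(4C))$, with $C$ from Lemma~\ref{the:FixedQ}. Suppose first that $x\le1/2$ and $m\ge R/c_1^2$. Then $1+J_R\le Rm$, so $c_1\zeta m\ge1$. Take $m'=m+\lfloor c_1\zeta m\rfloor$ and $p'=p\sqrt{m/m'}$. Then $c_1\zeta/4\le\log(m'/m)\le c_1\zeta$ and $m'p'/(mp)=\sqrt{m'/m}$. Lemma~\ref{the:FixedQ} gives \eqref{eq:TwoPoint}.

In the remaining cases $\bar I_2=O(1+J_R)$. Namely, $\bar I_2\le3^{R-2}\bar I_R$ if $x>1/2$, and $\bar I_2\le m<R/c_1^2$ otherwise. Take $m'=m$ and $p'=pe^{-c_2\zeta}$ for a small constant $c_2>0$. Lemma~\ref{the:FixedM} then gives \eqref{eq:TwoPoint}.
\qed
\end{proof}

\subsection{Proofs of Theorems \ref{the:Clique}, \ref{the:Threshold}, and \ref{the:Rate}}

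\begin{proof}[of Theorem~\ref{the:Clique}]
Since $\bar I_2\ge I_r\gg1$, Lemma~\ref{the:MSE} applies. Used for $T_2(\rho)=(\hat\rho-\rho)/(1-\rho)$, it gives $\hat\rho-\rho=O_p(\delta)$. Hence $\hat\ell=-\log(1-\hat\rho)$ and $\ell=-\log(1-\rho)\sim q$ satisfy
\begin{equation}
 \label{eq:Ell}
 \hat\ell/\ell=1+O_p(\delta/q)=1+O_p(I_r^{-1/2}).
\end{equation}

Let $d=\binom r2$ and $a=\rho+\delta u$. Then $Q(u)=(1-a)^d(T_r(a)-\psi_r(m,p))$ is a random polynomial in $u$ of degree at most $d$. Lagrange interpolation gives, for all real $u$,
\[
 |Q(u)|\le C_d(1+|u|)^d\max_{0\le j\le d}|Q(j/d)|,
\]
with a constant $C_d$. The maximum is $O_p(mp^rI_r^{-1/2})$ by Lemma~\ref{the:MSE}, and $\psi_r(m,p)\sim mp^r$ by Lemma~\ref{the:Mean}. Taking $u=(\hat\rho-\rho)/\delta=O_p(1)$, we conclude that
\begin{equation}
 \label{eq:PlugIn}
 T_r(\hat\rho)/\psi_r(m,p)=1+O_p(I_r^{-1/2}).
\end{equation}

It remains to solve \eqref{eq:Moments}. Let $\ell_1=1+\sup\ell$. By Lemma~\ref{the:Mean}, there is a constant $p_1>0$ such that
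\[
 \Phi(y,z)=\log y+(r-2)\log z+\log\phi_r(y,z)
\]
is defined on $(0,\ell_1]\times(0,p_1]$, with $y\,\partial_y\Phi$ bounded and $z\,\partial_z\Phi\ge1/2$. For $\hat p_r\le p_1$, eliminating $\hat m_r$ turns \eqref{eq:Moments} into $\Phi(\hat\ell,\hat p_r)=\log T_r(\hat\rho)$. By \eqref{eq:Ell} and \eqref{eq:PlugIn},
\[
 \Phi(\hat\ell,p)-\log T_r(\hat\rho)=O_p(I_r^{-1/2}).
\]
As $p\to0$, with high probability the equation has exactly one root in $(0,p_1]$. This root is the smallest one, and it satisfies $\log(\hat p_r/p)=O_p(I_r^{-1/2})$. The other claims follow from $\hat m_r=-\hat\ell/\log(1-\hat p_r^2)$ and $m=-\ell/\log(1-p^2)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Threshold}]
By \eqref{eq:Info},
\begin{equation}
 \label{eq:I3}
 \frac1{I_3}=(1+x)^2\,\frac{m+(mp^3)^{-1}}{n_0^3}\ \le\ \frac1{\bar I_3}+\frac{2m}{n_0^3}+\frac{2q}{n_0}.
\end{equation}

(i) Here $m\ll n_0^3$ and $mx^3\gg1$. Also $mx\ge(mx^3)^{1/3}\gg1$, so $\bar I_3\gg1$. Thus $I_3\gg1$, and Theorem~\ref{the:Clique} applies.

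(ii) The equality in \eqref{eq:I3} gives $I_3=O(1)$. By Theorem~\ref{the:Lower} with $R=6$, it suffices to prove that
\begin{equation}
 \label{eq:Implication}
 I_3=O(1)\quad\Longrightarrow\quad I_4+I_5+\bar I_6=O(1).
\end{equation}
If $I_3=O(1)$, the inequality in \eqref{eq:I3} shows that $\min(\bar I_3,\,n_0^3/m)=O(1)$. Each of $I_4$, $I_5$ and $\bar I_6$ is at most $\bar I_3$, so it remains to bound them in terms of $n_0^3/m$. Now $I_r$ is at most $mx^r$ and at most $n_0^r(mp^r)^2q^{-\binom r2}$. Taking weighted geometric means of these two bounds,
\begin{align*}
 I_4&\le\big(n_0^4q^2m^{-1}\big)^{1/2}\big(n_0^4q^{-2}m^{-2}\big)^{1/2}\le(n_0^3/m)^{3/2},\\
 I_5&\le\big(n_0^5q^{5/2}m^{-3/2}\big)^{2/3}\big(n_0^5q^{-5}m^{-3}\big)^{1/3}\le(n_0^3/m)^2 .
\end{align*}
Also $\bar I_6\le mx^6=q^3(n_0^3/m)^2$. This proves \eqref{eq:Implication}.

(iii) Here $x\to0$, $m\to\infty$ and $J_3\le mx^3=O(1)$. Take $m'=\lfloor(1+c_3)m\rfloor$ and $p'=p\sqrt{m/m'}$ for a small constant $c_3>0$. This sequence is balanced sparse with the same $\lambda$, and Lemma~\ref{the:FixedQ} gives \eqref{eq:TwoPoint} with $\zeta=1$.
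\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Rate}]
If $x\le n_0^{-\varepsilon}$, then $\bar I_R\le n_0^2qx^{R-2}=O(1)$. Otherwise $q\le n_0^{-\varepsilon}$ and $p>n_0^{-1-\varepsilon}\ge q^{(R+1)/2}$. In that case $mp^R=qp^{R-2}\ge q^{\binom R2}$, so that $\bar I_R\le2I_R$. In both cases $J_R=O(1+I)$, and Theorem~\ref{the:Lower} gives the lower bound.

Assume now that $I\gg1$. Since $I_r\le\bar I_6$ for $r\ge6$, applying \eqref{eq:Implication} along subsequences shows that $I_3\gg1$. By Theorem~\ref{the:Clique}, $\hat m_3/m$ and $\hat p_3/p$ tend to one in probability. The same is then true of $I_r(\hat m_3,\hat p_3)/I_r$ for each $r\le R$. Hence with high probability $\hat r$ belongs to the set $\{r\in\{3,\dots,R\}:I_r\ge I/2\}$. Split the scales into finitely many classes on which this set is constant, and apply Theorem~\ref{the:Clique} to each of its elements.
\qed
\end{proof}

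\subsection{Proof of Theorem \ref{the:Efficient}}

Write $X_k=|W_k|$, and let
\[
 M_0=\sum_{k=1}^m1(X_k\ge2),\qquad M_1=\sum_{k=1}^mX_k1(X_k\ge2).
\]

\begin{mylemma}
\label{the:Counts}
If $n_0q=O(1)$, then $\hat M_j=M_j+O_p(1)$ for $j=0,1$.
\end{mylemma}

\begin{proof}
Let $C_4$ and $C_6$ count the 4-cycles and 6-cycles in the bipartite graph joining sampled nodes to their attributes. Then $\E C_4\le(n_0q)^2$ and $\E C_6\le(n_0q)^3$. Call a node pair \emph{bad} if one such cycle contains both of its nodes. There are at most $C_4+3C_6$ bad pairs.

A link $e$ which is not bad lies in exactly one set $W_k$. A common neighbour of its endpoints outside $W_k$ would be joined to them through two further distinct attributes, creating a 6-cycle. Hence $d_e=X_k$. So in the sums
\[
 M_j=\sum_k\sum_{e\in\binom{W_k}2}X_k^j\binom{X_k}2^{-1},\qquad
 \hat M_j=\sum_{e:A_e=1}d_e^j\binom{d_e}2^{-1},
\]
only the terms of bad pairs can differ. All terms lie in $[0,2]$. A pair contained in $i$ of the sets $W_k$ contributes $i\le1+\binom i2$ terms to the first sum, and the numbers $\binom i2$ add up to $C_4$. Therefore $|\hat M_j-M_j|=O(C_4+C_6)=O_p(1)$.
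\qed
\end{proof}

We also use the local asymptotic minimax theorem of H\'ajek and Le Cam, in the following special case of \cite[Theorem 3.11.5]{VW}. Suppose that a sequence of experiments $(Q_h)_{h\in\mathbb R}$ satisfies, under $Q_0$ and for each $h$,
\begin{equation}
 \label{eq:LAN}
 \log\frac{dQ_h}{dQ_0}=hY-\frac{h^2}2+o_p(1),\qquad Y\to\cN\text{ in distribution}.
\end{equation}
Suppose also that real parameters $\vartheta_h$ satisfy $(\vartheta_h-\vartheta_0)/\sigma\to h$. Then for all estimators $\tilde\vartheta$, with $L$ and $\cT$ as in Theorem~\ref{the:Efficient},
\[
 \sup_{\cT}\ \liminf\ \max_{h\in\cT}\ \E_{Q_h}L(|\tilde\vartheta-\vartheta_h|/\sigma)\ge\E L(|\cN|).
\]

\begin{proof}[of Theorem~\ref{the:Efficient}]
\emph{Preliminaries.} Let $\eta=\log(p/(1-p))$. Given $X_k\ge2$, the set $W_k$ takes the value $S$ with probability $e^{\eta|S|-\Gamma(\eta)}$, where $\Gamma(\eta)=\log\sum_{|S|\ge2}e^{\eta|S|}$. Put $\tau^2=\Var(X_1\mid X_1\ge2)$ and $\beta=1-p+x-\gamma$. Differentiation gives
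\begin{equation}
 \label{eq:Derivatives}
 \Gamma'=\gamma,\qquad \Gamma''=\tau^2,\qquad \frac d{d\eta}\log\frac p{s(p)}=\beta .
\end{equation}
Define
\[
 \sigma_1^2=\frac{1-s}{ms},\qquad \sigma_2^2=\frac1{ms\tau^2}.
\]

Each convergence claim below may be checked along subsequences, so assume that $x$ converges. If $x\to0$, the binomial probabilities give $s\sim x^2/2$, $\gamma\to2$, $\tau^2\sim x/3$ and $\beta\to-1$. Then $\sigma_1\ll\sigma_2$ and $\sigma_2^2\sim6/(mx^3)\sim\sigma^2$.

If the limit of $x$ is positive, then $X_1$ converges to a Poisson variable together with all moments. For a Poisson variable of mean $x$, writing $D=(1-e^{-x})^2-x^2e^{-x}$, the corresponding quantities are
\[
 s=1-(1+x)e^{-x},\qquad \tau^2=xD/s^2,\qquad \beta=1-x^2e^{-x}/s .
\]
They satisfy $xD(1-s)+(s-x^2e^{-x})^2=s(D+se^{-x})$, as is seen by expanding in powers of $e^{-x}$. Dividing by $sxD$ gives
\[
 \frac{1-s}s+\frac{\beta^2}{s\tau^2}=\frac1x\Big(1+\frac{se^{-x}}D\Big)=m\sigma^2 .
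\]

In both cases we conclude that
\begin{equation}
 \label{eq:Variances}
 \sigma_1^2+\beta^2\sigma_2^2\sim\sigma^2,\qquad
 \sigma\asymp\sigma_2\asymp(mx^3)^{-1/2}\to0 .
\end{equation}
In both cases also $s\asymp x^2$, $1-s\asymp1$, $\tau^2\asymp x$ and $\E(|X_1-\gamma|^3\mid X_1\ge2)=O(x)$. The same asymptotics show that replacing $p$ by any $p'\sim p$ changes $s$, $1-s$ and $\tau^2$ by factors $1+o(1)$, and changes $\beta$ by $o(1)$. This controls the remainders in the Taylor expansions below.

Let
\[
 Y_1=\frac{M_0-ms}{ms\,\sigma_1},\qquad Y_2=\sigma_2(M_1-\gamma M_0).
\]
The vector $(Y_1,Y_2)$ is a sum of $m$ independent centred vectors and has identity covariance matrix. The third absolute moments of the summands add up to $O((mx^2)^{-1/2}+(mx^3)^{-1/2})=o(1)$. By Lyapunov's theorem and \eqref{eq:Variances},
\[
 Y=(\sigma_1Y_1+\beta\sigma_2Y_2)/\sigma\to\cN\quad\text{in distribution}.
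\]

(i) By Lemma~\ref{the:Counts},
\[
 \log\frac{\hat M_0}{ms}=\sigma_1(Y_1+o_p(1)),\qquad
 \frac{\hat M_1}{\hat M_0}-\gamma=\tau^2\sigma_2(Y_2+o_p(1)).
\]
On the interval of radius $\sigma^{1/2}$ around $\eta$, the derivative of $\gamma$ with respect to $\eta$ is uniformly $(1+o(1))\tau^2$. Hence with high probability \eqref{eq:Efficient} has a solution $\hat p_*$, and its log-odds equal $\eta+\sigma_2(Y_2+o_p(1))$. By \eqref{eq:Derivatives},
\[
 \log\frac{\hat\mu_*}{\mu}
 =\log\frac{\hat M_0}{ms}+\log\frac{\hat p_*}{s(\hat p_*)}-\log\frac p{s(p)}
 =\sigma(Y+o_p(1)).
\]

(ii) For $h\in\mathbb R$, put $h_1=h\sigma_1/\sigma$ and $h_2=h\beta\sigma_2/\sigma$. Let $p_h$ have log-odds $\eta+h_2\sigma_2$, and let $m_h$ be a positive integer nearest to $ms(1+h_1\sigma_1)/s(p_h)$. Then $m_h\sim m$ and $p_h\sim p$, with equality for $h=0$. Moreover,
\begin{equation}
 \label{eq:Shift}
 m_hs(p_h)=ms+(h_1+o(1))\sqrt{ms(1-s)} .
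\end{equation}
By \eqref{eq:Derivatives}--\eqref{eq:Shift}, the parameters $\vartheta_h=\log(m_hp_h)$ satisfy
\[
 \vartheta_h-\vartheta_0=h_1\sigma_1+\beta h_2\sigma_2+o(\sigma)=(h+o(1))\sigma .
\]

Let $Q_h$ be the law, under $(m_h,p_h)$, of the sequence obtained from $(W_1,W_2,\dots)$ by deleting the sets with fewer than two nodes. Its length $M_0$ is binomial, and given $M_0$ its entries are independent. Therefore
\begin{align*}
 \log\frac{dQ_h}{dQ_0}
 &=\log\frac{b(M_0;m_h,s(p_h))}{b(M_0;m,s)}\\
 &\quad+h_2\sigma_2M_1-M_0\big(\Gamma(\eta+h_2\sigma_2)-\Gamma(\eta)\big),
\end{align*}
where $b$ denotes the binomial mass function. The two binomial variances are asymptotically equal and tend to infinity. By \eqref{eq:Shift} and the local de Moivre--Laplace theorem, the first line is $h_1Y_1-h_1^2/2+o_p(1)$ under $Q_0$. By Taylor's formula, \eqref{eq:Derivatives} and $M_0=(1+o_p(1))ms$, the second line is $h_2Y_2-h_2^2/2+o_p(1)$. Adding the two proves \eqref{eq:LAN}.

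The graph is a function of this sequence of sets, so the minimax theorem applies to $\tilde\vartheta=\log\tilde\mu$ and gives the inequality in (ii). Each sequence $(m_h,p_h)$ satisfies the hypotheses of the theorem, with a value of \eqref{eq:Sigma} asymptotic to $\sigma^2$. Equality for $\hat\mu_*$ thus follows from (i).
\qed
\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

For $p\ll1$ and link density bounded away from one, the attribute intensity of a binomial random intersection graph can be estimated consistently from $n_0$ sampled nodes exactly when $n_0^3\gg m+(mp^3)^{-1}$. Signed triangles reach this threshold. When the link density or the mean sampled attribute size is polynomially small, a signed count of cliques of a suitable size attains the optimal rate. In the balanced sparse regime, the numbers of common neighbours of adjacent nodes yield an asymptotically efficient estimator for every sample size $n^{2/3}\ll n_0\le n$.

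Two questions are not settled here. When neither $mp^2$ nor $n_0p$ is polynomially small, Theorems~\ref{the:Clique} and~\ref{the:Lower} still hold but need not match, and cliques of unbounded size may matter. The optimal constant also remains to be found outside the range of Theorem~\ref{the:Efficient}.

\end{document}
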